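# When Do Wide Representations Learn World Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that prefers low-degree task heads is known to recover $d$ Boolean latent variables, provided that its representation has exactly $d$ bits and some of its tasks are linear. We ask what the same bias enforces when the representation has $rd$ bits and the tasks have degree $k\ge2$. Linear probing can then fail almost completely, even on optimal representations. Nevertheless, we prove that every representation solving the tasks becomes linearly decodable once a context of $o(d)$ bits is revealed. For white representations with bounded heads, $\Theta(r^{k-1})$ linear probes with input-dependent weights are sufficient, and in the worst case necessary, however large $d$ is. When $r$ is close to $1$, odd degrees identify individual latents, while even degrees do so only up to one input-dependent sign.

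## 1 Introduction

A network is said to have a *world model* when the variables that generate its data can be read from its representation by a simple map. Which maps should count as simple? In Othello-playing transformers, Li et al. (2023) needed nonlinear probes to read the board. Nanda et al. (2023) then found that linear probes suffice once the colours are flipped according to whose turn it is. The representation was linear, but only relative to a context.

Zhang, Chen and Chen (2025) gave a theory of why world models arise. If many tasks are low-degree polynomials of $d$ latent bits, then a representation minimizing the degree of the task heads equals the latents up to negations and permutations (their Theorem 4.8). The theorem gives the learner exactly $d$ bits, and it requires some tasks to be linear. Later identifiability theorems also rely on a matched dimension or on linear heads (Appendix A). Yet networks are wide, and their heads are nonlinear.

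The **goal** of this work is to determine what the low-degree bias enforces without these two assumptions. The difficulty is that a wide representation occupies an exponentially small and otherwise arbitrary subset of its cube. On such a subset, polynomials can satisfy many accidental identities. Our **main contributions** are:

1. In Sections 2 and 3, we formulate the problem and introduce *gated probes*, which measure how far a representation is from being linearly decodable.
2. In Section 4.1, we construct optimal representations of width at most $rd$ on which $o(r^{k-1})$ gated probes perform at chance.
3. In Sections 4.2 and 4.3, we prove the main results. The low-degree bias alone forces linear decodability given a sublinear context. For white representations with bounded heads, $O(r^{k-1})$ gated probes suffice. The main tool is a conditional Wick formula that holds for arbitrary bounded features.
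4. In Section 4.4, we show that for nearly matched widths, the parity of the task degree decides whether individual latents are recovered.

## 2 Formulation of Learning Wide World Models

We use the Boolean model of Zhang et al. (2025), with uniform latents and a variable width.

**Definition 2.1 (Representation).** The latent vector $z$ is uniform on $\{\pm1\}^d$, and the data are $x=\psi(z)$ for an injective $\psi$. A *representation of width* $D\ge d$ is any map $\Phi$ from data to $\{\pm1\}^D$. We write
$$y=\Phi(x),\qquad \sigma(\Phi)=\|\mathbb E\,yy^\top\|_{\rm op}.$$
The representation is *white* if $\mathbb E\,yy^\top=I$.

Let $\chi_S(z)=\prod_{i\in S}z_i$, and let $\mathcal F_k^d$ be the span of the $\chi_S$ with $|S|\le k$. A *head* $g:\{\pm1\}^D\to\mathbb R$ *realizes* a task $h$ if $g(y)=h(z)$ for all $z$.

**Definition 2.2 (Completeness).** $\Phi$ is *$k$-complete* if every task in $\mathcal F_k^d$ is realized by a head of degree at most $k$.

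**The low-degree bias selects complete representations.** As the number of tasks grows, the objective of Zhang et al. tends to the average degree of the heads. Fix $k$ and $r$, let $D\le rd$ with $d$ large, and draw a task from a density on $\mathcal F^d_k$.

Heads of degree below $k$ realize a space of dimension $O(d^{k-1})$. Proper subspaces of $\mathcal F_k^d$ have probability zero, and there are finitely many representations. So almost surely every $\Phi$ needs degree at least $k$, and exactly the $k$-complete ones attain it. If task degrees are drawn from a fixed finite set, the optimal representations are therefore those that are complete for each degree in the set.

**Example 2.3.** Let $y=(z_1,z_2,z_1z_2)\otimes(1,z_3,\dots,z_d)$. For each $k\ge2$, every parity of $z_1,z_2$ is a product of exactly $k$ elements of $\{z_1,z_2,z_1z_2\}$, with repetition allowed. Hence this representation is $k$-complete for all $k\ge2$. Yet each of $z_3,\dots,z_d$ is uncorrelated with every affine function of $y$.

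Thus linear recovery already fails below width $3d$. In this example two bits of context repair the failure. We will show that a similar repair is always possible.

## 3 Complexity Measures

Our results allow the tasks to be solved approximately. For a head $g$, let $\|g\|^2$ be the sum of its squared Fourier–Walsh coefficients.

**Definition 3.1 (Task error).** Let $S$ be a uniform $k$-subset of $[d]$. Define
$$\operatorname{err}_{k,B}(\Phi)=\min\Big\{\mathbb E_{S,z}\big(g_S(y)-\chi_S(z)\big)^2:\ \deg g_S\le k,\ \ \mathbb E_S\|g_S\|^2\le B^2\Big\}.$$
We write $\operatorname{err}_k$ when there is no norm constraint.

Complete representations have $\operatorname{err}_k=0$. The bijective representations studied by Zhang et al. are white and satisfy $\operatorname{err}_{k,1}=\operatorname{err}_k$.

**Definition 3.2 (Context).** A *context* is a random variable $\gamma$ jointly distributed with $z$. Its *size* is the mutual information $I(z;\gamma)$, in nats.

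On its own, a context of size $o(d)$ explains only a vanishing fraction of the variance of $z$.

**Definition 3.3 (Gated probes).** The error of $N$ *gated probes* is
$$\operatorname{probe}_N(\Phi)=\inf\ \frac1d\,\mathbb E\Big\|z-\sum_{j=1}^N\phi_j(x)A_jy\Big\|^2 .$$
The infimum is over fixed matrices $A_j\in\mathbb R^{d\times D}$ and arbitrary scalar *gates* $\phi_j$.

Equivalently, this is the normalized mean squared distance from $z$ to the span of $A_1y,\dots,A_Ny$. The gates cannot supply the latents themselves: a constant representation has $\operatorname{probe}_N\ge1-N/d$.

## 4 Theoretical Analysis

Throughout, $k\ge2$. We begin with the lower bound, then prove two recovery theorems, and finally consider nearly matched widths. Proofs are in Appendix C.

### 4.1 Width Can Hide the World Model

**Theorem 4.1 (Hidden world models).** Let $2k\le r\le d^{1/k}$. There is a white representation of width at most $rd$ that is $j$-complete for every $j\ge k$, has $\operatorname{err}_{k,1}=0$, and satisfies, for every $N$,
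$$\operatorname{probe}_N(\Phi)\ \ge\ 1-\frac{\log_2d}{d}-\frac{(2k)^kN}{r^{k-1}}.$$

For fixed $r$ and large $d$, this representation is optimal for any fixed finite mixture of task degrees that are all at least $k$. Whitening and bounded head norms do not exclude it.

### 4.2 Low-Degree Bias Forces Conditional Linearity

The next theorem assumes nothing about the representation beyond its width, and nothing about the heads beyond their degree.

**Theorem 4.2 (World models up to a context).** Fix $k$, $r\ge1$ and $\eta\in(0,1)$, and let $d$ be sufficiently large. For every representation of width at most $rd$, there are a context $\gamma$ of size at most $d^{1-1/(10k)}$ and matrices $M_\gamma$ such that
$$\frac1d\,\mathbb E\|z-M_\gamma y\|^2\ \le\ \operatorname{err}_k(\Phi)+\eta .$$

Two remarks are in order.

- The error transfers with no multiplicative loss. If the heads explain one percent of the variance of the degree-$k$ tasks, then conditional linear probes explain almost one percent of the variance of the latents.
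- In the other direction, if $z=M_\gamma y$, then every degree-$k$ task has a degree-$k$ head once $\gamma$ is known.

### 4.3 The Number of Probes

With bounded heads, the influence of the context can be compressed into a bounded number of scalars.

**Theorem 4.3 (World models up to gates).** There is a constant $C_k$ with the following property. Fix $r,B\ge1$ and $\eta\in(0,1)$, and let $d$ be sufficiently large. Every representation of width at most $rd$ satisfies
$$\operatorname{probe}_N(\Phi)\le\operatorname{err}_{k,B}(\Phi)+\eta\qquad\text{for}\qquad N=\Big\lceil \frac{C_kB^2r^{k-1}}{\eta}\,\min\Big\{\sigma(\Phi),\frac{r^k}{\eta}\Big\}\Big\rceil .$$
The gates can be chosen to take values in a finite set that depends only on $k,r,B,\eta$.

In particular, the inputs split into a number of regions that does not depend on $d$, with one linear probe for each region. Theorems 4.1 and 4.3 together determine the number of gated probes up to a constant factor.

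**Corollary 4.4.** Fix $r\ge2k$ and $\eta\in(0,1)$. Let $N^*$ be the least $N$ such that, for all large $d$, every white representation of width at most $rd$ with $\operatorname{err}_{k,1}=0$ has $\operatorname{probe}_N\le\eta$. Then
$$\frac{1-\eta}{(2k)^k}\,r^{k-1}\ \le\ N^*\ \le\ \Big\lceil\frac{C_k}{\eta}\,r^{k-1}\Big\rceil .$$

**Idea of the proofs.** We observe $(y,z)$ through a very noisy Gaussian channel. At a suitable noise level, the conditional moments obey Wick's formula in trace norm, whatever $\Phi$ is. The conditional covariance of $y$ and $z$ then plays the role of a Jacobian. Contracting $k-1$ slots of the head tensor against this matrix leaves a linear decoder.

### 4.4 Impact of the Parity of the Task Degree

**Theorem 4.5 (Nearly matched widths).** For every $k$ and $\eta>0$ there is $\delta>0$ with the following property. Suppose that $d\ge1/\delta$, $D\le(1+\delta)d$ and $\operatorname{err}_k(\Phi)\le\delta$. Then there are an injection $\pi:[d]\to[D]$, signs $b_i$, and a function $s:\{\pm1\}^d\to\{\pm1\}$ such that
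$$\frac1d\sum_{i=1}^d\Pr\big[y_{\pi(i)}\ne b_i\,s(z)\,z_i\big]\le\eta .$$
If $k$ is odd, one can take $s\equiv1$.

For even $k$ the sign is unavoidable, because $y=s(z)\cdot(1,z)$ has width $d+1$ and is $k$-complete for *every* function $s$. So one spare bit can defeat all linear probes under even-degree tasks, whereas odd-degree tasks tolerate $\Omega(d)$ spare bits.

Zhang et al. conjectured that their linear tasks can often be dropped, and gave a three-bit example in which they cannot. Theorem 4.5 proves an approximate form of the conjecture for any fixed odd degree. It also allows task error and spare width.

**Connection to the linear representation hypothesis.** In this model, the low-degree bias supports a conditional version of the hypothesis, and Example 2.3 refutes the unconditional one. The simplest conditional code is linear up to one input-dependent sign. This is the form found in Othello, although we do not claim that our task model describes that training run.

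## 5 Algorithmic Implications

**Probing.** A failed linear probe is weak evidence against a world model when the layers above the representation are nonlinear. Gated probes give a test with a guarantee. If they fail at the size given in Theorem 4.3, then bounded degree-$k$ heads also fail on the tasks.

**Task design.** Adding tasks of ever higher degree does not remove the representation of Theorem 4.1. Lowering the smallest task degree lowers the exponent in Corollary 4.4. An odd-degree task family, combined with a nearly tight bottleneck, makes most latents appear as single coordinates.

## 6 Limitations and Future Work

(i) We assume uniform latents and let $d$ grow with $k$ and $r$ fixed. (ii) The theorems show that the probes exist, and do not analyze how to train them. (iii) Our bounds match for white representations with bounded heads. We do not know whether the factors involving $B$ and $\sigma(\Phi)$ in Theorem 4.3 are necessary.

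## Appendix A. Related Work

**World models.** Our model and objective are those of Zhang et al. (2025). Klindt et al. (2026) prove exact and approximate linear identifiability for Gaussian latents under an alignment loss. Their theorems take the output dimension equal to the latent dimension, and they study a mismatch experimentally. Park et al. (2026) identify binary latents from sparse nonlinear tasks when the dimension is known, and note that spare dimensions permit derived factors.

**Latent variable recovery.** Linear heads give linear identifiability under diversity conditions (Roeder et al., 2021; Lachapelle et al., 2023; Lee and Kondor, 2026; Zhou and Klindt, 2026). Ahuja et al. (2023) obtain affine identifiability with polynomial decoders, for continuous latents and an encoder whose image has nonempty interior. Example 2.3 shows that such conclusions are false in our setting. To our knowledge, Theorems 4.2 and 4.3 are the first recovery guarantees for arbitrary wide representations with polynomial heads.

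**Conditioning arguments.** The pinning lemma shows that a few observations remove most pairwise correlations (Montanari, 2008; Raghavendra and Tan, 2012). Versions with Gaussian observations are due to Eldan (2020) and El Alaoui and Montanari (2022). Lemma C.1 uses their channel, but controls higher cumulants in trace norm. Its combination of an entropy budget with Pinsker's inequality follows the pattern of information-theoretic de Finetti theorems (Brandão and Harrow, 2013).

We borrow two further ideas. The integrality argument in Section C.3 is in the spirit of Lück (1994) and of Dunagan and Vempala (2004). The sampling in Section C.4 is Maurey's method (Pisier, 1981).

## Appendix B. Preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. The trace norm is multiplicative under Kronecker products, and $|\operatorname{tr}(UV)|\le\|U\|_{\rm op}\|V\|_1$. The projection onto symmetric $k$-tensors, in either dimension, is $\Pi$.

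A joint moment is the sum, over set partitions, of products of joint cumulants. Conversely, a cumulant is a fixed linear combination, over set partitions, of products of moments. We also use four standard facts.

- **Quantum Pinsker inequality** (Watrous, 2018). Density matrices satisfy $\operatorname{tr}\rho(\log\rho-\log\rho')\ge\frac12\|\rho-\rho'\|_1^2$.
- **Bessel's inequality for Hermite expansions.** If $g$ is a standard Gaussian vector and $f$ is bounded with bounded derivatives, then $\|\mathbb E\nabla^jf(g)\|_F^2\le j!\,\mathbb E\|f(g)\|^2$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $w$ is uniform on $\{\pm1\}^n$ and $\|U\|_{\rm op}\le1$, then $\Pr[|w^\top Uw-\operatorname{tr}U|>t]\le2e^{-c\min(t^2/n,\,t)}$.
- **FKN theorem** (Friedgut et al., 2002; O'Donnell, 2014). If $f$ is $\pm1$-valued and $\mathbb E(f(z)-\ell(z))^2\le\epsilon$ for a linear form $\ell$, then $\Pr[f(z)\ne bz_i]=O(\epsilon)$ for some index $i$ and sign $b$.

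## Appendix C. Proofs

**Notation and conventions.** Except in Section C.2, we fix $k,r,B,\eta$ and let $d\to\infty$ along an arbitrary sequence of representations with $d\le D\le rd$. Constants in $O_k(\cdot)$ depend only on $k$. Errors of size $O_k(\eta)$ are removed at the end by rescaling $\eta$.

We write $\mathbb E_\gamma$ for expectation given $\gamma$. For random matrices that are flattenings of tensors of order $s$, we write
$$U\approx V\quad\text{if}\quad\mathbb E\|U-V\|_1=o(d^{s/2}).$$
Vectors have order $1$ and ordinary matrices have order $2$. This relation is preserved by tensor products, provided each factor of order $s$ surely has trace norm $O(d^{s/2})$.

### C.1 Technical Lemmas

For a random vector $X\in\mathbb R^n$, let $\kappa_{a,b}$ be its conditional cumulant tensor of order $a+b$, flattened to an $n^a\times n^b$ matrix.

**Lemma C.1 (Small cumulants).** Let $X\in\mathbb R^n$ be finitely supported, with $\|X\|^2\le n$. There is a variable $\gamma$, generated from $X$ and independent noise, such that $I(X;\gamma)\le n^{1-1/(8k)}$ and the cumulants given $\gamma$ satisfy
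$$\mathbb E\|\kappa_{a,b}\|_1=O_k\big(n^{(a+b)/2-1/(20k)}\big)\qquad\text{whenever }0\le a,b\le k\text{ and }\max(a,b)\ge2 .$$

*Proof.* Put $h=n^{-1/(4k)}$ and $m=\lceil n^{1/(8k)}\rceil$. Let $\theta_i=\sqrt h\,X+g_i$, with independent standard Gaussian vectors $g_i$, and let $\gamma_j=(\theta_1,\dots,\theta_j)$. For $j<m$, the Gaussian channel bound gives
$$I(X;\gamma_j)\le jhn/2\le n^{1-1/(8k)}.$$

*Step 1: some observation barely changes the cumulants.* Define a unit vector and density matrices by
$$\hat X=\frac{\big(X,\ \sqrt n,\ \sqrt{n-\|X\|^2}\big)}{\sqrt{2n}},\qquad \rho_j=\mathbb E\big[(\hat X\hat X^\top)^{\otimes k}\mid\gamma_j\big].$$
The $\rho_j$ form a martingale. Their entropies $\mathsf S(\rho_j)=-\operatorname{tr}\rho_j\log\rho_j$ lie in $[0,k\log(n+2)]$, and
$$\mathbb E\operatorname{tr}\rho_{j+1}(\log\rho_{j+1}-\log\rho_j)=\mathbb E\,\mathsf S(\rho_j)-\mathbb E\,\mathsf S(\rho_{j+1}).$$
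By telescoping and Pinsker's inequality, there is a first $j<m$ with
$$\mathbb E\|\rho_{j+1}-\rho_j\|_1\le\sqrt{2k\log(n+2)/m}=O_k(n^{-1/(20k)}).$$
We take $\gamma=\gamma_j$.

Put $s=a+b$. For $a,b\le k$, the moment matrix $\mathbb E[X^{\otimes a}(X^{\otimes b})^\top\mid\gamma_i]$ is $2^kn^{s/2}$ times a fixed submatrix of $\rho_i$. Its trace norm is at most $n^{s/2}$. The cumulant $\kappa_{a,b}$ is a linear combination of Kronecker products of such matrices, with rows and columns permuted. Replacing one factor at a time gives
$$\mathbb E\|\kappa_{a,b}(\gamma_{j+1})-\kappa_{a,b}(\gamma_j)\|_1=O_k(n^{s/2-1/(20k)}).\tag{1}$$

*Step 2: the next cumulant has a small average.* Fix $\gamma_j$. Let $f(\theta)$ be the conditional mean of $X$ when also $\theta_{j+1}=\theta$, so that $\|f\|^2\le n$. This observation reweights the law of $X$ by $\exp(\sqrt h\langle\theta,X\rangle-h\|X\|^2/2)$. The new cumulant of order $s$ is therefore $h^{-(s-1)/2}\nabla^{s-1}f(\theta)$.

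Given $X$, the observation is a shifted standard Gaussian. Apply Bessel's inequality for each value of $X$ and average:
$$\big\|\mathbb E[\kappa_{a,b}(\gamma_{j+1})\mid\gamma_j]\big\|_F\le h^{-(s-1)/2}\sqrt{(s-1)!\,n}=O_k(n^{3/4}).$$
This matrix has rank at most $n^{\min(a,b)}\le n^{s-2}$, so its trace norm is $O_k(n^{s/2-1/4})$. By (1) and Jensen's inequality, its expected distance from $\kappa_{a,b}(\gamma_j)$ is $O_k(n^{s/2-1/(20k)})$. ∎

**Lemma C.2 (High entropy implies whiteness).** If $w\in\{\pm1\}^n$ and $H(w\mid\gamma)\ge n\log2-\Delta$, then
$$\mathbb E\|\mathbb E_\gamma ww^\top-I\|_1=O(\sqrt{n\Delta}).$$

*Proof.* Let $\|U\|_{\rm op}\le1$ and $F(w)=w^\top Uw-\operatorname{tr}U$. Under the uniform law, $F$ is centered and $|F|\le2n$. By Hanson–Wright it is sub-Gaussian with variance proxy $O(n)$. The variational formula for relative entropy then gives
$$\mathbb E_\nu F=O\big(\sqrt{n\,\mathrm{KL}(\nu\,\|\,\mathrm{unif})}\big)$$
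for every law $\nu$. Take the supremum over $U$, and average over the conditional laws. ∎

For any random vector $w$, we also have
$$\|\mathbb E_\gamma w\|^2\le\|\mathbb E_\gamma ww^\top\|_{\rm op}\le1+\|\mathbb E_\gamma ww^\top-I\|_1.\tag{2}$$
Thus $\mathbb E_\gamma ww^\top\approx I$ implies $\mathbb E_\gamma w\approx0$ and $\operatorname{Cov}_\gamma(w)\approx I$.

Let $u\in\mathbb R^D$ be a random vector with $\|u\|^2\le2D$. Call $(u,\gamma)$ **regular** if $I(z;\gamma)=o(d)$ and the conditional cumulants of $(u,z)$ satisfy $\kappa_{a,b}\approx0$ in the range of Lemma C.1. If $u$ is finitely supported, that lemma applied to $(u/\sqrt2,z)$ supplies such a $\gamma$. Call $u$ **conditionally white** if $\mathbb E_\gamma uu^\top\approx I$.

**Lemma C.3 (Conditional Wick formula).** Let $(u,\gamma)$ be regular. There are $\gamma$-measurable $D\times d$ matrices $J$ and $K$, with $\|J\|_F^2\le\mathbb E_\gamma\|u\|^2$ and $\|K\|_{\rm op}\le1$, such that the following hold.

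(i) $\mathbb E_\gamma[z^{\otimes k}(z^{\otimes k})^\top]\approx k!\,\Pi$.

(ii) If $e=Mu-z$, where $M$ is $\gamma$-measurable and $\|M\|_{\rm op}=O(1)$, then
$$\mathbb E_\gamma\big[u^{\otimes k}(e\otimes z^{\otimes(k-1)})^\top\big]\approx k!\,\Pi\big(\mathbb E_\gamma[ue^\top]\otimes J^{\otimes(k-1)}\big).$$

(iii) If $u$ is conditionally white, then
$$\mathbb E_\gamma[u^{\otimes k}(u^{\otimes k})^\top]\approx k!\,\Pi,\qquad \mathbb E_\gamma[uz^\top]\approx K,\qquad \mathbb E_\gamma[u^{\otimes k}(z^{\otimes k})^\top]\approx k!\,\Pi K^{\otimes k}.$$

*Proof.* Let $\Sigma_u$ and $\Sigma_z$ be the conditional covariance matrices. Lemma C.2 and (2) give $\mathbb E_\gamma z\approx0$ and $\Sigma_z\approx I$. Since the joint covariance matrix is positive semidefinite, we can write
$$\operatorname{Cov}_\gamma(u,z)=\Sigma_u^{1/2}K\Sigma_z^{1/2},\qquad\|K\|_{\rm op}\le1.$$
Set $J=\Sigma_u^{1/2}K$. From $(\sqrt t-1)^2\le|t-1|$ we get
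$$\|\operatorname{Cov}_\gamma(u,z)-J\|_1\le\|J\|_F\,\|\Sigma_z-I\|_1^{1/2}.$$
Hence $\operatorname{Cov}_\gamma(u,z)\approx J$. If $u$ is conditionally white, the same argument gives $J\approx K$, and (2) gives $\mathbb E_\gamma u\approx0$.

Now expand each moment matrix into cumulants, over partitions of its $k$ row slots and $k$ column slots. A block of size $s$ contributes a factor of trace norm $O(d^{s/2})$. By regularity, a partition is negligible if one of its blocks has two row slots or two column slots. This also applies to blocks containing $e$, which is a bounded linear image of $(u,z)$.

The remaining partitions are partial matchings between row and column slots. Those that leave a $z$ unmatched are negligible. In (iii), so are those that leave a $u$ unmatched. The $k!$ perfect matchings give (i) and (iii).

In (ii), there are $k!$ ways to match the copies of $z$. The last $u$ is then either matched with $e$, or both are left single. These two contributions sum to $\mathbb E_\gamma[ue^\top]$. ∎

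For a random symmetric tensor $G\in(\mathbb R^d)^{\otimes k}$, define its **loss** by
$$\mathcal L(G)=d^{-k}\,\mathbb E\|G-z^{\otimes k}\|^2.$$
Given heads $g_S$ with task error $\epsilon$, the **head tensor** $G(y)$ has entry $g_{\{i_1,\dots,i_k\}}(y)$ at distinct indices, and $0$ elsewhere. Its loss is at most $\epsilon+O(1/d)$.

A **readout** is a $d^k\times D^k$ matrix $L$ with $L=\Pi L\Pi$. To **discard** a subspace $\mathcal U$ of symmetric tensors is to replace $G$ by $QG$, where $Q$ projects onto $\mathcal U^\perp$.

**Lemma C.4 (Trimming).** Let $(u,\gamma)$ be regular. The subspaces, readouts and coefficients below may depend on $\gamma$.

(i) Discarding $\mathcal U$ increases the loss by at most $k!\,d^{-k}\,\mathbb E\dim\mathcal U+o(1)$.

(ii) Suppose $\mathbb E\|L\|_F^2\le Ad^k$. For every $T>0$, discarding gives a readout $L'$ with $\|L'\|_{\rm op}\le T$ and
$$\mathcal L(L'u^{\otimes k})\le\mathcal L(Lu^{\otimes k})+k!A/T^2+o(1).$$

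(iii) Suppose $u$ is conditionally white, and $G$ is a polynomial in $u$ of degree at most $k$ with $\mathcal L(G)=O(1)$. Then some readout satisfies $\mathbb E\|L\|_F^2=O(d^k)$ and $\mathcal L(Lu^{\otimes k})\le\mathcal L(G)+o(1)$.

In (ii) and (iii), if the given coefficients do not depend on $\gamma$, then neither does the resulting readout.

*Proof.* (i) Pointwise,
$$\|QG-z^{\otimes k}\|^2\le\|G-z^{\otimes k}\|^2+\|(I-Q)z^{\otimes k}\|^2.$$
Apply Lemma C.3(i) to the last term.

(ii) Discard the left singular vectors with singular value above $T$. There are at most $\|L\|_F^2/T^2$ of them.

(iii) The coefficients of the monomials of degree below $k$ span a space of dimension $O(d^{k-1})$. Discarding it leaves $L_0u^{\otimes k}$ for a readout $L_0$.

Let $\Gamma=\mathbb E_\gamma[u^{\otimes k}(u^{\otimes k})^\top]$, acting on symmetric tensors. By Lemma C.3(iii), the expected number of its eigenvalues below $1/2$ is $o(d^k)$. Discard the image of their eigenspaces under $L_0$. The resulting readout $L$ vanishes on those eigenspaces, so
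$$\mathbb E\|L\|_F^2\le2\,\mathbb E\operatorname{tr}(L\Gamma L^\top)\le2\,\mathbb E\|G\|^2=O(d^k).$$
If the coefficients do not depend on $\gamma$, use $\mathbb E\,\Gamma$ in place of $\Gamma$. ∎

**Lemma C.5 (From heads to a linear decoder).** Let $(u,\gamma)$ be regular, and let $L$ be a $\gamma$-measurable readout with $\|L\|_{\rm op}=O(1)$. Define $M\in\mathbb R^{d\times D}$ by
$$\operatorname{tr}(MW)=\frac{k!}{d^{k-1}}\operatorname{tr}\big(L(W\otimes J^{\otimes(k-1)})\big)\qquad\text{for all }W\in\mathbb R^{D\times d}.\tag{3}$$
Then $\|M\|_{\rm op}=O(1)$, and
$$\frac1d\,\mathbb E\|Mu-z\|^2\le\mathcal L(Lu^{\otimes k})+o(1).$$

*Proof.* We have $\|J\|_1\le\sqrt d\,\|J\|_F=O(d)$. So the right side of (3) is $O(\|W\|_1)$, which bounds $\|M\|_{\rm op}$.

Put $e=Mu-z$. Lemma C.3(ii) and (3) give
$$\mathbb E\langle Lu^{\otimes k},\,e\otimes z^{\otimes(k-1)}\rangle=d^{k-1}\,\mathbb E\langle Mu,e\rangle+o(d^k).$$
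Also $\langle z^{\otimes k},e\otimes z^{\otimes(k-1)}\rangle=d^{k-1}\langle z,e\rangle$. Subtracting,
$$\begin{aligned}d^{k-1}\,\mathbb E\|e\|^2&=\mathbb E\langle Lu^{\otimes k}-z^{\otimes k},\,e\otimes z^{\otimes(k-1)}\rangle+o(d^k)\\&\le\tfrac12d^k\mathcal L(Lu^{\otimes k})+\tfrac12d^{k-1}\,\mathbb E\|e\|^2+o(d^k).\end{aligned}$$
Rearranging proves the claim. ∎

### C.2 Proof of Theorem 4.1

*Construction.* Let $t=\lfloor\log_2(r/k)\rfloor\ge1$ and $m=kt$, so that $2^m\le d$. Write $z=(a,z')$, where $a$ consists of the first $m$ bits. Label each $i\in[d-m]$ by a set $\alpha(i)\subseteq[m]$, using each label at most $2d/2^m$ times. Put
$$u_0=1,\qquad u_i=\chi_{\alpha(i)}(a)\,z_i'.$$

Split $[m]$ into $k$ blocks of size $t$. Let $\mathcal B$ be the family of sets contained in a single block, so that $3\le|\mathcal B|\le k2^t\le r$. The coordinates of $y$ are
$$\chi_\beta(a)\,u_i,\qquad\beta\in\mathcal B,\quad0\le i\le d-m .$$
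These are distinct parities of $z$, so $\Phi$ is white. Its width lies between $d$ and $rd$.

*Completeness.* Let $j\ge k$. After padding with $u_0$, any parity of degree at most $j$ has the form $\chi_\omega(a)u_{i_1}\cdots u_{i_j}$. Splitting $\omega$ along the $k$ blocks writes this as a product of $j$ coordinates of $y$. That product is a head of degree at most $j$ and norm $1$.

*Lower bound.* The vector $u$ is independent of $a$. For fixed $u$, the vector $y$ ranges over a subspace of dimension at most $|\mathcal B|$. Hence the last $d-m$ coordinates of $\sum_j\phi_jA_jy$ lie in a subspace $H_u$ of dimension at most $N|\mathcal B|$, whatever the gates are.

Given $u$, the second-moment matrix of $z'$ has entries $u_iu_{i'}\mathbf 1[\alpha(i)=\alpha(i')]$. Its operator norm is at most $2d/2^m$. Therefore
$$\mathbb E\operatorname{dist}(z',H_u)^2\ge d-m-2dN|\mathcal B|\,2^{-m}.$$
Finally, $m\le\log_2d$, and $2^t>r/(2k)$ gives $2|\mathcal B|2^{-m}\le(2k)^k/r^{k-1}$. ∎

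### C.3 Proof of Theorem 4.2

Let $\epsilon=\operatorname{err}_k(\Phi)\le1$, and let $G$ be the head tensor of optimal heads. Its coefficients may be arbitrarily large. We first reduce them to polynomial size, and then find a context in which the features can be whitened.

*Step 1: coefficients of polynomial size.* Let $Y\in\{\pm1\}^p$ list the multilinear monomials of $y$ of degree at most $k$. Then $p=O(d^k)$, and $G=HY$ for a matrix $H$.

Start with $\mathcal V=\mathbb R^p$. As long as some proper subspace $\mathcal V'\subset\mathcal V$ has $\Pr[Y\in\mathcal V\setminus\mathcal V']\le\eta/p$, replace $\mathcal V$ by $\mathcal V'$. This stops within $p$ steps, so the event $\Omega=\{Y\in\mathcal V\}$ has probability at least $1-\eta$.

Let $q=\dim\mathcal V$, and let $\Gamma=\mathbb E[\mathbf 1_\Omega YY^\top]$, acting on $\mathcal V$. By the stopping rule, $q$ independent copies of $Y$ form a basis of $\mathcal V$ with probability at least $(\eta/p)^q$. Their Gram determinant is then a positive integer. By the Cauchy–Binet formula, $q!\det\Gamma$ is the expected Gram determinant of $q$ independent copies of $\mathbf 1_\Omega Y$. Hence
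$$\det\Gamma\ge(\eta/p^2)^q.$$
All eigenvalues of $\Gamma$ are at most $p$. So the number of eigenvalues below $d^{-C}$ is at most
$$\frac{p\log(p^3/\eta)}{C\log d}\le\eta d^k,$$
for a sufficiently large constant $C=C(k,r,\eta)$.

Discard the image of these eigenspaces under $H$, using a projection $Q$. Let $P_+$ project onto the other eigenspaces of $\Gamma$ in $\mathcal V$, and put $G'=QHP_+Y$. Then $G'=QG$ on $\Omega$, and
$$\|QHP_+\|_F^2\le d^C\,\mathbb E\|G\|^2=d^{O(1)}.$$

Let $\zeta$ be uniform on $\{\pm1\}^D$ and independent of $z$. Put $v=y+\tau\zeta$, where $\tau=d^{-C'}$. For a large enough constant $C'$, the polynomial $G'$ satisfies $\|G'(v)-G'(y)\|=o(1)$ uniformly. Lemma C.4(i), applied with any regular pair, now gives
$$\mathbb E\big[\mathbf 1_\Omega\|G'(v)-z^{\otimes k}\|^2\big]\le(\epsilon+O_k(\eta))\,d^k.\tag{4}$$

*Step 2: whitening.* Let $\lambda=\tau^2/\log d$ and $\ell=\lceil\log^2d\rceil$. Starting from $\gamma_0=\mathbf 1_\Omega$, define
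$$S_t=\mathbb E[vv^\top\mid\gamma_t]+\lambda I,\qquad u_t=S_t^{-1/2}v,\qquad\mathcal E_t=\{\|u_t\|^2\le2D\}.$$
To form $\gamma_{t+1}$, first append $\mathbf 1_{\mathcal E_t}$ to $\gamma_t$. Then append the variable given by Lemma C.1 for the resulting conditional law of $(\mathbf 1_{\mathcal E_t}u_t/\sqrt2,\ z)$, which is finitely supported. By the chain rule,
$$I(z,\zeta;\gamma_\ell)=O(\ell\,d^{1-1/(8k)})\le d^{1-1/(10k)}.\tag{5}$$
Each pair $(\mathbf 1_{\mathcal E_t}u_t,\gamma_{t+1})$ with $t<\ell$ is therefore regular. We show that one of them is conditionally white.

We have $D\log\lambda\le\log\det S_t\le D\log2$. So some $t<\ell$ satisfies
$$\mathbb E\log\det S_t-\mathbb E\log\det S_{t+1}=O(d/\log d),$$
where the left side is nonnegative by concavity. Fix this $t$, and put $\gamma=\gamma_{t+1}$. Let $\mu_1,\dots,\mu_D$ be the eigenvalues of
$$W=S_t^{-1/2}S_{t+1}S_t^{-1/2}=\mathbb E_\gamma[u_tu_t^\top]+\lambda S_t^{-1}.$$
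The $S_t$ form a martingale, so $\mathbb E\operatorname{tr}W=D$. Thus
$$\mathbb E\sum_i(\sqrt{\mu_i}-1)^2\le\mathbb E\sum_i(\mu_i-1-\log\mu_i)=o(d).$$
Since $\mathbb E\sum_i(\sqrt{\mu_i}+1)^2\le4D$, the Cauchy–Schwarz inequality gives $W\approx I$.

Next we show that the term $\lambda S_t^{-1}$ is negligible. We have $S_t\succeq\tau^2R+\lambda I$, where
$$R=\mathbb E[\operatorname{Cov}(\zeta\mid z,\gamma_t)\mid\gamma_t].$$
By (5), Lemma C.2 and (2), $R\approx I$. So in expectation $R$ has $o(d)$ eigenvalues below $1/2$, and
$$\mathbb E\operatorname{tr}(\lambda S_t^{-1})\le o(d)+2D\lambda/\tau^2=o(d).$$

Consequently $\mathbb E_\gamma[u_tu_t^\top]\approx I$. The event $\mathcal E_t$ is $\gamma$-measurable, and outside it this matrix has trace above $2D$. So $\Pr[\mathcal E_t]=1-o(1)$, and $u=\mathbf 1_{\mathcal E_t}u_t$ is conditionally white.

*Step 3: decoding.* The tensor $\mathbf 1_{\Omega\cap\mathcal E_t}G'(S_t^{1/2}u)$ is a polynomial in $u$ of degree at most $k$, with $\gamma$-measurable coefficients. By (4), its loss is at most $\epsilon+O_k(\eta)$. Apply Lemma C.4(iii), then Lemma C.4(ii) with a large constant $T$, and then Lemma C.5. We obtain $M$ with $\|M\|_{\rm op}=O(1)$ and
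$$\mathbb E\|Mu-z\|^2\le(\epsilon+O_k(\eta))\,d.$$

It remains to remove the noise. Put $M_\gamma=\mathbf 1_{\mathcal E_t}MS_t^{-1/2}$. Then $Mu=M_\gamma(y+\tau\zeta)$ and $\|\tau M_\gamma\|_{\rm op}^2=O(\log d)$.

By Jensen's inequality, replacing $\zeta$ with $\bar\zeta=\mathbb E[\zeta\mid z,\gamma]$ does not increase the error. By (5), Lemma C.2 and (2), we have $\mathbb E\|\bar\zeta\|^2=O(d^{1-1/(20k)})$. Hence $\mathbb E\|\tau M_\gamma\bar\zeta\|^2=o(d)$, and
$$\mathbb E\|M_\gamma y-z\|^2\le(\epsilon+O_k(\eta))\,d.$$
The size of $\gamma$ is bounded by (5). ∎

### C.4 Proof of Theorem 4.3

Let $\epsilon=\operatorname{err}_{k,B}(\Phi)$ and $\sigma=\min\{\sigma(\Phi),r^k/\eta\}$. Let $P$ project onto the eigenspaces of $\mathbb E\,yy^\top$ with eigenvalue at most $\sigma$. Its corank is at most $\eta D/r^k$. Put $u=Py$, and choose $\gamma$ so that $(u,\gamma)$ is regular.

*Step 1: a fixed bounded readout.* The degree-$k$ part of the optimal head tensor is $L_0y^{\otimes k}$, for a readout with $\|L_0\|_F^2\le B^2d^k$. Discard the span of the lower-order coefficients together with the range of $L_0(I-P^{\otimes k})$. This subspace has dimension at most $k\eta d^k+O(d^{k-1})$.

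Then apply Lemma C.4(ii) with $T=B/\sqrt\eta$. We obtain a readout $L$, not depending on $\gamma$, with
$$\|L\|_{\rm op}=O(1),\qquad\|L\|_F^2\le B^2d^k,\qquad\mathcal L(Lu^{\otimes k})\le\epsilon+O_k(\eta).$$
By Lemma C.5, the matrix $M$ in (3) satisfies $\mathbb E\|Mu-z\|^2\le(\epsilon+O_k(\eta))d$.

*Step 2: sampling the probes.* Cut $L$ into $d\times D$ blocks by fixing its last $k-1$ row indices and its last $k-1$ column indices. Let $L_\alpha$ be these blocks, multiplied by $k!\,d^{-(k-1)/2}$. Equation (3) says that
$$M=\sum_\alpha f_\alpha(\gamma)L_\alpha,$$
where $f$ lists the entries of $(J/\sqrt d)^{\otimes(k-1)}$. Since $\|J\|_F^2\le D$ and $\mathbb E\,uu^\top\preceq\sigma I$,
$$\|f\|^2\le r^{k-1},\qquad\mathbb E\sum_\alpha\|L_\alpha u\|^2\le(k!)^2B^2\sigma d.\tag{6}$$

Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^N$, and set
$$\phi_j=\langle\xi^j,f\rangle,\qquad A_j=\sum_\alpha\xi^j_\alpha L_\alpha,\qquad\hat z=\frac1N\sum_{j=1}^N\phi_jA_ju .$$
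Given $(z,\gamma)$, the summands are independent with mean $Mu$. Centered jointly Gaussian scalars satisfy $\mathbb E\,a^2b^2\le3\,\mathbb E\,a^2\,\mathbb E\,b^2$. So (6) gives
$$\mathbb E\|\hat z-z\|^2\le\mathbb E\|Mu-z\|^2+\frac{3(k!)^2B^2\sigma r^{k-1}}{N}\,d.$$
For $N=\lceil B^2\sigma r^{k-1}/\eta\rceil$, this is at most $(\epsilon+O_k(\eta))d$.

*Step 3: rounding the gates.* Let $\tilde\phi_j$ be the point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$ nearest to $\phi_j$. Given $(z,\gamma)$, the variable $\phi_j$ is a centered Gaussian of variance at most $r^{k-1}$. So $\mathbb E_\xi(\phi_j-\tilde\phi_j)^4\to0$ uniformly as $\delta\to0$.

By the Cauchy–Schwarz inequality and (6), some $\delta=\delta(k,r,B,\eta)$ gives
$$\mathbb E\|(\phi_j-\tilde\phi_j)A_ju\|^2\le\eta^2d.$$
Rounding therefore adds $O_k(\eta)d$ to the error.

Finally, fix values of the $\xi^j$ for which the error is at most its mean. The probes are $A_jP/N$. For each input, choose the best gate values in the finite grid. This makes the gates functions of $x$ and does not increase the error. ∎

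### C.5 Proof of Theorem 4.5

It suffices to consider a sequence with $d\to\infty$, $D=(1+o(1))d$ and $\operatorname{err}_k=o(1)$, and to prove the conclusion with error $o(1)$.

*Step 1: conditional whiteness.* By Theorem 4.2, $z$ can be reconstructed with $o(d)$ expected bit errors from $y$ and a context of size $o(d)$. Fano's inequality, applied to each bit, gives $H(y)\ge D\log2-o(d)$.

Now choose a new context $\gamma$ by applying Lemma C.1 to $(y,z)$. Then $(y,\gamma)$ is regular, and $y$ is conditionally white by Lemma C.2. Let $K$ be the matrix from Lemma C.3.

*Step 2: the contexts agree up to sign.* Apply Lemma C.4(iii) to the head tensor, and then Lemma C.4(ii) with $T\to\infty$. This gives a fixed readout with $\|L\|_{\rm op}\le T$ and loss $o(1)$. Thus $\mathbb E\|Ly^{\otimes k}\|^2$ and $\mathbb E\langle Ly^{\otimes k},z^{\otimes k}\rangle$ are both $(1+o(1))d^k$. If $T$ grows slowly enough, Lemma C.3(iii) gives
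$$k!\,\|L\|_F^2=(1+o(1))d^k,\qquad k!\operatorname{tr}\big(L\,\Pi\,\mathbb EK^{\otimes k}\big)=(1+o(1))d^k.$$

Let $K'$ be an independent copy of $K$. By the Cauchy–Schwarz inequality,
$$(1-o(1))d^k\le k!\,\|\Pi\,\mathbb EK^{\otimes k}\|_F^2=\mathbb E\sum_{\omega\in S_k}\ \prod_{c\text{ a cycle of }\omega}\operatorname{tr}\big((K^\top K')^{|c|}\big).$$
Each trace has absolute value at most $d$. So all permutations other than the identity contribute $O(d^{k-1})$. Hence some value $K_0$ of $K'$ satisfies
$$\mathbb E\big(\langle K,K_0\rangle/d\big)^k=1-o(1).$$

Take $s=1$ if $k$ is odd, and $s=\operatorname{sign}\langle K,K_0\rangle$ if $k$ is even. Since $|\langle K,K_0\rangle|\le d$, in both cases $\mathbb E[s\langle K,K_0\rangle]=(1-o(1))d$. Using $\mathbb E_\gamma[yz^\top]\approx K$, we obtain
$$\mathbb E\|sy-K_0z\|^2\le D+d-2\,\mathbb E[s\langle K,K_0\rangle]+o(d)=o(d).$$

*Step 3: individual coordinates.* Let $\ell_j(z)=(K_0z)_j$ and $e_j=\mathbb E(sy_j-\ell_j)^2$, so that $\sum_je_j=o(d)$. Then
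$$\Pr[sy_j\ne\operatorname{sign}\ell_j]\le e_j,\qquad\mathbb E(\operatorname{sign}\ell_j-\ell_j)^2\le e_j.$$
By the FKN theorem, there are an index $i(j)$ and a sign $c_j$ with $\Pr[y_j\ne c_j\,s\,z_{i(j)}]=O(e_j)$.

Let $\mathcal I=\{i(j):j\in[D]\}$. The vector $y$ is determined, up to $o(d)$ expected errors, by $s$ and $(z_i)_{i\in\mathcal I}$. So
$$H(y)\le(|\mathcal I|+1)\log2+o(d),$$
and Step 1 gives $|\mathcal I|=d-o(d)$.

For each $i\in\mathcal I$, choose $\pi(i)$ with $i(\pi(i))=i$, and put $b_i=c_{\pi(i)}$. Extend $\pi$ to an injection on $[d]$, with arbitrary signs for the remaining indices. The average disagreement is $o(1)$. For even $k$, replace $s$ by the best sign for each $z$, which does not increase the disagreement. ∎
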